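# A Nearest-Neighbor Dichotomy for the Kullback–Leibler Prior of Randomized GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes-like GAN of Kim, Song and Liang draws its generator from a posterior distribution. To keep individual generators from collapsing, it uses a prior built on a $k$-nearest-neighbor estimate of the Kullback–Leibler divergence. The estimator is consistent for every fixed $k$, yet we show that the prior serves its purpose only for $k=1$.

We study the population equilibrium with an unrestricted discriminator and one-hidden-layer ReLU generators of growing width under a Gaussian base prior. The data density is continuous and positive on a cube of dimension $d\ge2$. The prior uses a fixed number $m\ge2$ of fake samples, and its weight grows faster than the width but more slowly than the sample size. The mixture of generators then converges to the data for every $k$. For $k=1$ a single generator also converges weakly, even when $m=2$. For every $k\ge2$, almost every limiting generator has a singular component. For large $m$, the expected mass of this component stays above a constant independent of $m$, and the expected Wasserstein error is at least of order $m^{-1/d}$. On sharply concentrated mixtures with many components, a generator with $k=2$ retains only about $m/1.79$ modes. Averaging over the first $k<m$ neighbors restores consistency.

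## 1 Introduction

A generative adversarial network (GAN; Goodfellow et al., 2014) trains a generator against a discriminator. A common failure is mode collapse, in which the generator reproduces only part of the data distribution. Kim, Song and Liang (2025) address it by randomizing the generator. Their empirical Bayes-like GAN (EBGAN) samples generators from a posterior and adjusts the discriminator until the mixture of these generators matches the data.

A correct mixture can consist entirely of collapsed generators, as their Remark 1 points out. They therefore introduce the *KL-prior*, which penalizes each generator by its Kullback–Leibler divergence from the data. They propose computing the divergence by a $k$-nearest-neighbor method. In a Gaussian experiment with $k=1$, a single generator matches the data closely. They give no theorem on the effect of this prior on a single generator. Raising $k$ is the usual way to reduce the variance of such an estimator, so it is natural to ask how far their observation extends. We show that it holds for $k=1$ and fails for every larger $k$.

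**Our contribution.** We work in the population setting of Section 2. There $N$ is the sample size, $\lambda$ is the weight of the prior, and $m$ is the fixed number of fake samples it uses. The generator's width tends to infinity and is $o(\lambda)$. The results hold for both the minimax and the non-saturating loss.

(i) For $k=1$ and every $m\ge2$, a single generator is weakly consistent if $\lambda=o(N)$. This condition is sharp: if $\lambda/N$ is bounded away from zero, even the mixture is inconsistent.

(ii) For $2\le k\le m$ and $\lambda=o(N)$, the mixture is consistent but a single generator is not, for *every* continuous positive density on $[0,1]^d$ with $d\ge2$. The limiting generators condense part of their mass on Lebesgue-null sets. The expected condensed fraction does not vanish as $m\to\infty$, and the expected Wasserstein error is at least of order $m^{-1/d}$.

(iii) For sharply concentrated mixtures with equal weights and $2\le k<m$, we determine, to within two, how many modes a limiting generator retains. We also give a modified estimator that uses $k<m$ neighbors and remains consistent.

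**Related Works.** The relevant literature falls into three groups. The first studies the estimator for a fixed pair of densities. Under regularity conditions it is consistent for each fixed $k$ (Pérez-Cruz, 2008; Wang et al., 2009), and the bounds of Singh and Póczos (2016) give the same rate for every fixed $k$. These results do not cover optimization over one of the two distributions.

The second group trains generators on the distance to the *nearest* fake sample. Examples are implicit maximum likelihood (Li and Malik, 2018) and the variety loss, whose bias was studied by Thiede and Brahma (2019). Expressing such a loss through ball probabilities is classical in random quantization (Graf and Luschgy, 2000). Dai et al. (2017) showed that a discriminator can cancel the bias of a convex regularizer on a single generator. Result (i) is a randomized counterpart of their observation.

The third group studies mixed equilibria of GANs (Arora et al., 2017; Hsieh et al., 2019; Domingo-Enrich et al., 2020). Its guarantees concern the mixture as a whole. To our knowledge, none of these works contains the failure for $k\ge2$, which is our main result.

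We borrow two ideas from other fields. Optimizing over random distributions with a prescribed mean is the splitting problem of Bayesian persuasion (Kamenica and Gentzkow, 2011). Second variations and negative Fourier modes are known to govern the concentration of minimizers of pair interaction energies (Likos et al., 2001; Balagué et al., 2013). In our problem the second-order kernel depends on the unknown distribution and has no fixed sign, so we control it through an integrated identity.

Section 2 reduces the equilibrium to a splitting problem. Section 3 states the dichotomy, Section 4 treats a mixture example, and Section 5 concludes. All proofs are in the supplementary material.

## 2 The KL-Prior at Equilibrium

### 2.1 The Nearest-Neighbor Prior

Let $\mathcal X=[0,1]^d$. Call a distribution on $\mathcal X$ *regular* if its density is continuous and positive on $\mathcal X$. Let $P$ be the data distribution, and let $\mathcal P(\mathcal X)$ be the set of distributions on $\mathcal X$ with the weak topology. We write $\mathsf W$ for the Wasserstein distance with cost $\min(|x-y|,\sqrt d)$. It metrizes weak convergence on $\mathbb R^d$ and equals the usual 1-Wasserstein distance on $\mathcal P(\mathcal X)$.

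The generator is
$$G_\theta(z)=b_0+\sum_{j=1}^{H}a_j(\omega_j^\top z+b_j)_+\in\mathbb R^d,\qquad z\sim\mathrm{Unif}[0,1]^{d_z},$$
with any fixed $d_z\ge1$. Its output law is $P_\theta$. A distribution $\pi$ of generators gives the mixture $P_\pi=\int P_\theta\,\pi(d\theta)$.

Given real samples $X_1,\dots,X_n$ and fake samples $Y_1,\dots,Y_m$, let $\nu_k(x)$ be the $k$-th smallest of the distances $|x-Y_j|$. Let $\rho_k(X_i)$ be the distance from $X_i$ to its $k$-th nearest neighbor among the other real samples. The divergence estimator is
$$\widehat D=\frac dn\sum_{i=1}^n\log\frac{\nu_k(X_i)}{\rho_k(X_i)}+\log\frac m{n-1}.$$
We take the batches to be redrawn at each step of the stochastic gradient sampler, so the log-prior is defined by $\mathbb E\widehat D$. Up to an additive constant this equals $d\,L(P_\theta)$, where
$$L(Q)=\mathbb E\log\nu_k(X),\qquad X\sim P,\quad Y_1,\dots,Y_m\sim Q\ \text{ independently}.$$
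The KL-prior is therefore
$$q(d\theta)\propto\exp\{-\lambda d\,L(P_\theta)\}\,q_0(d\theta),\qquad q_0=\mathcal N(0,\sigma^2I),$$
with $\sigma$ fixed. We include the Gaussian factor because the prior is otherwise improper: the parameters of an inactive unit range over a set of infinite volume without changing $P_\theta$.

Let $\Psi(u)=\Pr\{\mathrm{Bin}(m,u)\ge k\}$, and let $B(x,r)$ be the closed ball. For $Q\in\mathcal P(\mathcal X)$,
$$L(Q)=\int P(dx)\int_0^\infty\big\{\mathbf 1(r\ge1)-\Psi(Q(B(x,r)))\big\}\frac{dr}r. \tag{1}$$

### 2.2 Equilibrium

The EBGAN algorithm seeks a solution of a mean field equation (Kim et al., 2025, Section 3.1). As in their theory, we use population expectations, so $N$ enters as an inverse temperature. For an unrestricted discriminator $D$, the equation says that $D$ is the best response to the current posterior:
$$\pi(d\theta)\propto\exp\Big\{N\int\phi_3(D)\,dP_\theta\Big\}q(d\theta),\qquad D=\frac{dP}{d(P+P_\pi)}. \tag{2}$$
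For the minimax loss $\phi_3(D)=-\log(1-D)$, let $\Delta(Q)$ be twice the Jensen–Shannon divergence between $P$ and $Q$. For the non-saturating loss $\phi_3(D)=\log D$, let $\Delta(Q)=2\,\mathrm{KL}(\frac{P+Q}2\|P)$, which is a multiple of the divergence identified by Shannon et al. (2020). Define
$$F_N(\pi)=N\Delta(P_\pi)+\lambda d\int L(P_\theta)\,\pi(d\theta)+\mathrm{KL}(\pi\|q_0).$$

**Lemma 2.1.** *If $(D,\pi)$ solves (2), then $\pi$ minimizes $F_N$.*

We call $(\pi_N)$ an *equilibrium sequence* if $F_N(\pi_N)\le\inf F_N+o(\lambda_N)$. Such sequences always exist, and they include every sequence of solutions of (2).

**Assumption 1.** The dimension satisfies $d\ge2$ and $P$ is regular. The integers $m\ge2$ and $1\le k\le m$ are fixed. The width satisfies $H_N\to\infty$ and $H_N=o(\lambda_N)$, and $(\pi_N)$ is an equilibrium sequence.

### 2.3 Optimal Splittings

A *splitting* of $P$ is a probability measure $\Pi$ on $\mathcal P(\mathcal X)$ with $\int Q\,\Pi(dQ)=P$. It is *optimal* if it minimizes $\int L\,d\Pi$ among all splittings. The minimum, denoted $L^*$, is attained by compactness. Let $\Pi_N$ be the law of $P_\theta$ under $\pi_N$.

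**Theorem 2.2.** *Under Assumption 1, suppose that $\lambda_N=o(N)$. Then $\mathrm{TV}(P_{\pi_N},P)^2=O(\lambda_N/N)$. The sequence $(\Pi_N)$ is tight, and each of its limit points is an optimal splitting of $P$.*

Thus the discriminator fixes the mixture, and the prior determines how the mixture is divided among generators. A single generator can be consistent only if the trivial splitting $\delta_P$ is optimal.

## 3 One Neighbor versus Several

### 3.1 The First Neighbor

**Theorem 3.1.** *Under Assumption 1, let $k=1$.*

*(i) The only optimal splitting is $\delta_P$. Hence $\mathbb E_{\pi_N}\mathsf W(P_\theta,P)\to0$ if $\lambda_N=o(N)$.*

*(ii) If $\liminf\lambda_N/N>0$, no subsequence of $P_{\pi_N}$ converges weakly to $P$.*

Part (i) holds with only two fake samples, so accuracy of the divergence estimate plays no role. Indeed, the proof of (ii) shows that $P$ never minimizes $L$. The discriminator removes this bias, and the strict convexity of $L$ makes all generators agree.

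### 3.2 Higher Neighbors

Let $s(Q)$ be the mass of the part of $Q$ that is singular with respect to Lebesgue measure.

**Theorem 3.2.** *Let $d\ge2$, let $P$ be regular, and let $2\le k\le m$. Every optimal splitting $\Pi$ has the following properties.*

*(i) $s(Q)>0$ for $\Pi$-almost every $Q$.*

*(ii) There are $c>0$ and $m_0$, depending only on $d$, $P$ and $k$, such that for all $m\ge m_0$,*
$$\int s(Q)\,\Pi(dQ)\ge c,\qquad \int\mathsf W(Q,P)\,\Pi(dQ)\ge c\,m^{-1/d}.$$

**Corollary 3.3.** *Under Assumption 1, let $k\ge2$ and $\lambda_N=o(N)$. Then $\liminf_N\mathbb E_{\pi_N}\mathsf W(P_\theta,P)>0$. If $m\ge m_0$, this limit inferior is at least $c\,m^{-1/d}$, and $\liminf_N\mathbb E_{\pi_N}\mathrm{TV}(P_\theta,P)\ge c$.*

The architecture does not cause this failure, since the same networks converge weakly to $P$ when $k=1$. The mixture does not reveal the failure either, since it converges in total variation.

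The mechanism is as follows. Take two nearby fake points and replace them by two copies of one of them, chosen by a fair coin. This leaves the mixture unchanged. For a real point at which the two have ranks $k-1$ and $k$, the expected log-distance falls. For a real point at which they have ranks $k$ and $k+1$, it rises. Both effects scale like the inverse distance to the real point, and the first occurs at shorter distances, so it wins on average. When $k=1$ the first case cannot occur.

**Remark 1.** The proof of Theorem 3.2(i) uses only the sign of second differences of $L$. It therefore also shows that, for $k\ge2$, every total-variation local minimizer of $L$ on $\mathcal P(\mathcal X)$ has a singular component. The obstruction persists when the estimator is used as a training loss without any discriminator.

### 3.3 Averaging over Ranks

**Corollary 3.4.** *Let $k<m$, and replace $\log\nu_k$ by $k^{-1}\sum_{j=1}^k\log\nu_j$ in the definition of $L$. Under Assumption 1 and $\lambda_N=o(N)$, we have $\mathbb E_{\pi_N}\mathsf W(P_\theta,P)\to0$.*

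Several neighbors can thus be used safely if all the nearer ranks are included with equal weight.

## 4 A Mixture Example

We now show that the prior can remove whole modes. Fix $M\ge2$ distinct interior points $\mu_1,\dots,\mu_M$ of $\mathcal X$, with Voronoi cells $C_1,\dots,C_M$. Fix a continuous probability density on $\mathbb R^d$ supported in the unit ball, and let $\xi$ have this density. Let $P_{\varepsilon,i}$ be the law of $\mu_i+\varepsilon\xi$, and let $U$ be uniform on $\mathcal X$. For small $\varepsilon$, the distribution
$$P_\varepsilon=\frac{1-\varepsilon}M\sum_{i=1}^MP_{\varepsilon,i}+\varepsilon U$$
is regular. The mode weights of a generator law $Q$ are $w(Q)=(Q(C_1),\dots,Q(C_M))$. Let $\mathcal M$ be the set of maximizers of $S(w)=\sum_i\Psi(w_i)$ over the probability simplex.

**Theorem 4.1.** *Let $2\le k<m$, and let $u_*$ be the unique maximizer of $\Psi(u)/u$ on $(0,1]$. Under any optimal splittings for the data distributions $P_\varepsilon$, the distance from $w(Q)$ to $\mathcal M$ tends to zero in probability as $\varepsilon\to0$. Moreover:*

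*(i) If $M\le1/u_*$, then $\mathcal M$ contains only the uniform vector.*

*(ii) If $M>1/u_*$, then the number $J$ of nonzero entries of any vector in $\mathcal M$ satisfies $|J-1/u_*|<2$.*

*For fixed $k$ and $m\to\infty$, $mu_*$ tends to the positive root $x_k$ of $\Pr\{\mathrm{Poi}(x)\ge k\}=k\Pr\{\mathrm{Poi}(x)=k\}$.*

For example, $x_2\approx1.793$ and $x_3\approx3.384$. Take 1000 modes, and let $N\to\infty$ and then $\varepsilon\to0$. With $m=300$ and $k=2$, each generator retains about 167 modes. With $m=2$ and $k=1$, each generator retains all 1000, by Theorem 3.1.

## 5 Conclusion

In the setting studied here, the KL-prior makes a single EBGAN generator consistent when it uses the first neighbor and has weight $o(N)$. Neither condition can be relaxed. A weight of order $N$ biases the mixture, and any higher rank used alone forces individual generators to condense. Averaging over ranks avoids the second problem.

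These results concern the population equilibrium with $m$ fixed as $N\to\infty$. They do not describe finite runs of the sampler. We have not determined whether the lower bound $m^{-1/d}$ is attained, or when the limiting generators are entirely singular.

---

# Supplementary Material

## S1 Theoretical Proofs

### S1.1 Preliminaries

Let $p$ be the density of $P$, with $0<p_-\le p\le p_+$ on $\mathcal X$, and let $v_d$ be the volume of the unit ball. Then $P(B(x,r))\le p_+v_dr^d$ for all $x$ and $r$. There is also $c_0>0$ such that $P(B(x,r))\ge c_0r^d$ for $x\in\mathcal X$ and $r\le\sqrt d$.

Put $\beta=\Psi'$. Direct differentiation gives
$$\beta(u)=m\Pr\{\mathrm{Bin}(m-1,u)=k-1\},$$
$$\beta'(u)=m(m-1)\big[\Pr\{\mathrm{Bin}(m-2,u)=k-2\}-\Pr\{\mathrm{Bin}(m-2,u)=k-1\}\big].$$
Thus $\beta$ is unimodal and positive on $(0,1)$, with $\beta\le m$ and $|\beta'|\le m^2$. If $k\ge2$, then $\beta(0)=0$. Since $\mathbb Ee^{-\mathrm{Bin}(m,u)}\le e^{-mu/2}$, Markov's inequality gives
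$$1-\Psi(u)\le e^ke^{-mu/2},\qquad\beta(u)\le me^ke^{-mu/4}. \tag{S1}$$

For fixed fake samples, write $h(y_1,\dots,y_m)=\mathbb E\log\nu_k(X)$, so that $L(Q)=\int h\,dQ^{\otimes m}$. For $Q\in\mathcal P(\mathcal X)$, set
$$u_x(r)=Q(B(x,r)),\qquad V_Q(y)=m\int h(y,\cdot)\,dQ^{\otimes(m-1)}.$$

**Lemma S1.** *Let $d\ge2$.*

*(a) The function $h$ is continuous and bounded below. Hence $L$ is bounded below and lower semicontinuous on $\mathcal P(\mathbb R^d)$, and continuous on $\mathcal P(\mathcal X)$.*

*(b) Formula (1) holds, and*
$$V_Q(y')-V_Q(y)=\int P(dx)\int_{|x-y|}^{|x-y'|}\beta(u_x(r))\frac{dr}r. \tag{S2}$$

*(c) Suppose that $y$ is not an atom of $Q$, that $y_n\to y$, and that $(y_n-y)/|y_n-y|\to e$. For continuous $f$ on $[0,1]$,*
$$\frac1{|y_n-y|}\int_{|x-y|}^{|x-y_n|}f(u_x(r))\frac{dr}r\ \longrightarrow\ f(u_x(|x-y|))\frac{(y-x)\cdot e}{|x-y|^2}\quad\text{in }L^1(P).$$

*Proof.* (a) For any fake samples,
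$$\Pr\{\nu_k(X)\le r\}\le mp_+v_dr^d. \tag{S3}$$
So the negative part of $\log\nu_k(X)$ is uniformly integrable. Also, $\nu_k(x)$ is continuous and locally bounded in the samples. This proves the claims on $h$, and those on $L$ follow.

(b) Use $\log t=\int_0^\infty\{\mathbf 1(r\ge1)-\mathbf 1(t\le r)\}\,dr/r$ and $\Pr\{\nu_k(x)\le r\}=\Psi(u_x(r))$. If one sample is fixed at $y$, then including $y$ in the ball raises the latter probability by $\beta(u_x(r))/m$. This gives (S2).

(c) For each $y'\ne y$, the points equidistant from $y$ and $y'$ form a null set. By Fubini's theorem, $u_x$ is therefore continuous at $|x-y|$ for almost every $x$. This gives almost everywhere convergence. The left side is at most $\|f\|_\infty(|x-y|^{-1}+|x-y_n|^{-1})$ in absolute value. This bound is bounded in $L^{3/2}(P)$ because $d\ge2$, which gives uniform integrability. ∎

### S1.2 Proof of Lemma 2.1

Put $g=\log\{2(1-D)\}$ for the minimax loss and $g=-\log(2D)$ for the non-saturating loss. Then $\pi\propto\exp\{-N\int g\,dP_\theta\}\,q$. We claim that, for some constant $a$,
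$$\Delta(Q)\ge a+\int g\,dQ\quad\text{for all }Q,\qquad\text{with equality at }Q=P_\pi.$$

For the minimax loss, this is the optimal-discriminator formula of Goodfellow et al. (2014), with $a=\int\log(2D)\,dP$.

For the non-saturating loss, $g\ge-\log2$ and $\int g\,dP_\pi<\infty$, because $te^{-Nt}$ is bounded above. In particular $P_\pi\ll P$. We have $\Delta(Q)=\int f(dQ/dP)\,dP$ with $f(t)=(1+t)\log\frac{1+t}2-(t-1)$, and $\Delta(Q)=\infty$ unless $Q\ll P$. Since $g=f'(dP_\pi/dP)$, the claim is the tangent inequality for the convex function $f$.

By the Gibbs variational principle, $\pi$ minimizes $N\int g\,dP_{\pi'}+\mathrm{KL}(\pi'\|q)$ over $\pi'$. By the claim it also minimizes $N\Delta(P_{\pi'})+\mathrm{KL}(\pi'\|q)$, which differs from $F_N(\pi')$ by a constant. ∎

### S1.3 Proof of Theorem 2.2

We first show that the networks can approximate any splitting while keeping its mixture exact.

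**Lemma S2.** *Let $\Pi$ be a splitting of a regular distribution $R$, and let $\eta>0$. There is $C$ such that, for every sufficiently large width $H$, some $\pi$ satisfies*
$$P_\pi=R,\qquad\int L(P_\theta)\,d\pi\le\int L\,d\Pi+\eta,\qquad\mathrm{KL}(\pi\|q_0)\le CH.$$

*Proof.* Let $r$ be the density of $R$. For $\varepsilon\in(0,1/4)$, let $T(y)=(1-4\varepsilon)y+2\varepsilon\mathbf 1$. Let $\kappa$ be a Lipschitz density supported in $[-\varepsilon,\varepsilon]^d$. By uniform continuity and positivity of $r$, the density of $(T_\#R)*\kappa$ is at most $(1+\gamma_\varepsilon)r$ on $\mathcal X$, where $0\le\gamma_\varepsilon\to0$ as $\varepsilon\to0$.

Choose $\delta\in(0,\varepsilon)$ with $3\delta\,\mathrm{Lip}(\kappa)\le\varepsilon\min r$. Partition $\mathcal P(\mathcal X)$ into finitely many Borel cells of diameter at most $\delta$. Let $\alpha_i$ be the $\Pi$-mass of the $i$-th cell, and pick a member $Q_i$ of it.

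For each $i$ there is a continuous piecewise linear function $g_i$ of $z_1$, with values in $T(\mathcal X)$, whose law is within $\delta$ of $T_\#Q_i$. To construct it, approximate $T_\#Q_i$ by finitely many atoms, keep $g_i$ at each atom for nearly the appropriate time, and interpolate on short intervals. Every $g_i$ is a sum of $H_0$ ReLU units, for some $H_0$. The event $A_i$ that the first $H_0$ units sum to a function uniformly within $\delta$ of $g_i$ has positive $q_0$-probability, independent of $H$.

Call unit $j$ *inactive* if $b_j<-\|\omega_j\|_1$. Such a unit vanishes on the latent cube. The units are inactive independently, each with the same probability $\alpha>0$.

Define $\pi_1$ as follows. Choose $i$ with probability $\alpha_i$. Draw the units from $q_0$ conditioned on $A_i$ and on all later units being inactive. Draw $b_0\sim\kappa$ independently. Each resulting $P_\theta$ lies in $\mathcal P(\mathcal X)$ and is within $O(\varepsilon)$ of $Q_i$. Moreover, $P_{\pi_1}=\mu*\kappa$ for some $\mu$ with $\mathsf W(\mu,T_\#R)\le3\delta$. The density of $P_{\pi_1}$ is thus at most $(1+\gamma_\varepsilon+\varepsilon)r$.

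With $t=(1+\gamma_\varepsilon+\varepsilon)^{-1}$, we can therefore write $R=tP_{\pi_1}+(1-t)R'$, where $R'$ has a bounded density on $\mathcal X$. Define $\pi_2$ by conditioning all units to be inactive and drawing $b_0\sim R'$. Then $P_{\pi_2}=R'$.

The measure $\pi=t\pi_1+(1-t)\pi_2$ has $P_\pi=R$ and $d\pi/dq_0\le C_\varepsilon\alpha^{-H}$. Since $L$ is bounded and uniformly continuous on $\mathcal P(\mathcal X)$, the bound on $\int L\,d\pi$ holds for small $\varepsilon$. ∎

Apply Lemma S2 to an optimal splitting of $P$. Since $H_N\to\infty$ and $H_N=o(\lambda_N)$,
$$\limsup_NF_N(\pi_N)/\lambda_N\le dL^*. \tag{S4}$$
As $L$ is bounded below, $\Delta(P_{\pi_N})=O(\lambda_N/N)$. For either loss, Pinsker's inequality gives $\Delta(Q)\ge\mathrm{TV}(Q,P)^2$. This proves the first assertion.

The mixtures $P_{\pi_N}$ are therefore tight. Given $\eta>0$, choose compact sets $K_j$ with $\sup_NP_{\pi_N}(K_j^c)\le\eta4^{-j}$. By Markov's inequality, the compact set $\{Q:Q(K_j^c)\le2^{-j}\text{ for all }j\ge1\}$ has $\Pi_N$-probability at least $1-\eta$. So $(\Pi_N)$ is tight.

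Any limit point $\Pi$ has mean $P$, so it is concentrated on $\mathcal P(\mathcal X)$ and is a splitting. Lower semicontinuity and (S4) give $\int L\,d\Pi\le L^*$. ∎

### S1.4 Proofs of Theorem 3.1 and Corollary 3.4

(i) For $k=1$, the function $\Psi(u)=1-(1-u)^m$ is strictly concave. By (1) and Jensen's inequality, every splitting satisfies $\int L\,d\Pi\ge L(P)$. Equality forces $\Pi$-almost every $Q$ to satisfy $Q(B(x,r))=P(B(x,r))$ for almost every $(x,r)\in\mathcal X\times(0,\infty)$.

Multiplying by $re^{-r^2/2}$ and integrating over $r$ gives
$$\int e^{-|x-y|^2/2}(Q-P)(dy)=0$$
for almost every $x\in\mathcal X$. The left side is real analytic in $x$, so it vanishes on $\mathbb R^d$. Taking Fourier transforms gives $Q=P$. Theorem 2.2 completes the proof of (i).

(ii) Suppose that $P_{\pi_N}\to P$ weakly along a subsequence. The tightness argument of Section S1.3, lower semicontinuity and part (i) give $\liminf F_N(\pi_N)/\lambda_N\ge dL(P)$ along this subsequence.

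Let $g$ be continuous on $\mathcal X$ with $\int g\,dP=0$. For small $|t|$, the distribution $R_t=(1+tg)P$ is regular and $\Delta(R_t)=O(t^2)$. Apply Lemma S2 to $\delta_{R_t}$. Since $N/\lambda_N$ is bounded, we obtain $L(P)\le L(R_t)+O(t^2)$.

The function $L(R_t)$ is a polynomial in $t$ with linear coefficient $\int gV_P\,dP$. This coefficient must vanish for every $g$, so the continuous function $V_P$ is constant on $\mathcal X$. However, by (S2) and Lemma S1(c), its derivative at the corner $0$ in the first coordinate direction is
$$-\int\beta\big(P(B(x,|x|))\big)\frac{x_1}{|x|^2}\,P(dx)<0.$$
This is a contradiction. ∎

For Corollary 3.4, the averaged loss satisfies Lemma S1(a), so Theorem 2.2 holds for it. It also satisfies (1), with $\Psi$ replaced by a function whose derivative is $(m/k)\Pr\{\mathrm{Bin}(m-1,u)\le k-1\}$. This derivative is strictly decreasing when $k<m$, so the proof of (i) applies. ∎

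### S1.5 Proofs of Theorem 3.2 and Corollary 3.3

Let $\Pi$ be optimal and put $\ell=m^{-1/d}$. In this section, constants depend only on $d$, $P$ and $k$.

**Step 1: a second-order condition.** Let $A$ and $A'$ be open balls with rational centers and radii, and set
$$\zeta=Q(A')\,Q|_A-Q(A)\,Q|_{A'}.$$
For $t\in(0,1)$, both $Q+t\zeta$ and $Q-t\zeta$ are probability measures. On any Borel set of $Q$'s, we may replace $Q$ by one of these two, chosen by a fair coin, and obtain another splitting. Optimality therefore implies that $\Pi$-almost every $Q$ satisfies
$$L(Q+t\zeta)+L(Q-t\zeta)\ge2L(Q)$$
for all such $A,A'$ and all rational $t\in(0,1)$. Fix such a $Q$.

Letting $t\to0$ gives $\iint K\,d\zeta\,d\zeta\ge0$, where $K(y,y')=\int h(y,y',\cdot)\,dQ^{\otimes(m-2)}$ is continuous and symmetric. Divide by $\{Q(A)Q(A')\}^2$, and shrink the balls to points $y,y'\in\operatorname{supp}Q$. This yields
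$$K(y,y)+K(y',y')-2K(y,y')\ge0.$$

To evaluate this expression, fix $x$ and $r$, and let $Z\sim\mathrm{Bin}(m-2,u_x(r))$ count the other samples in $B(x,r)$. The second difference of $\mathbf 1\{\nu_k(x)\le r\}$ vanishes unless the ball contains exactly one of $y$ and $y'$. In that case it equals
$$\mathbf 1(Z\ge k-2)+\mathbf 1(Z\ge k)-2\cdot\mathbf 1(Z\ge k-1)=\mathbf 1(Z=k-2)-\mathbf 1(Z=k-1),$$
whose mean is $\beta'(u_x(r))/\{m(m-1)\}$. The indicator enters $h$ with a minus sign. Hence, for all $y,y'\in\operatorname{supp}Q$,
$$\int P(dx)\int_{\min(|x-y|,|x-y'|)}^{\max(|x-y|,|x-y'|)}\beta'(u_x(r))\frac{dr}r\le0. \tag{S5}$$

**Step 2: the absolutely continuous part.** Write $Q=Q_a+Q_s$ for the Lebesgue decomposition. For $Q_a$-almost every $y$, the point $y$ is not an atom and is a Lebesgue density point of $\operatorname{supp}Q$. For each unit vector $e$, there are then points $y_n\to y$ of the support with $(y_n-y)/|y_n-y|\to e$.

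Divide (S5), with $y'=y_n$, by $|y_n-y|$. The sign of $|x-y_n|-|x-y|$ converges to that of $(y-x)\cdot e$ for almost every $x$. Lemma S1(c) therefore gives
$$\int\beta'(u_x(|x-y|))\frac{|(y-x)\cdot e|}{|x-y|^2}\,P(dx)\le0.$$
Averaging over the unit sphere, we obtain
$$\int\frac{\beta'(u_x(|x-y|))}{|x-y|}\,P(dx)\le0\qquad\text{for }Q_a\text{-almost every }y. \tag{S6}$$

**Step 3: an integrated identity.** Define
$$A(Q)=\int P(dx)\int_0^\infty\beta(u_x(r))\frac{dr}{r^2}\ \ge0.$$
To allow for jumps of $u_x$, put
$$\gamma_x(r)=\int_0^1\beta'\big(u_x(r-)+t\{u_x(r)-u_x(r-)\}\big)\,dt.$$
Suppose that $x$ is not an atom of $Q$. Since $k\ge2$, we have $\beta(0)=0$, and so $\beta(u_x(r))=\int_{(0,r]}\gamma_x\,du_x$. Moreover,
$$|\gamma_x|\le m^2,\qquad\int(\gamma_x)_+\,du_x\le\int_0^1(\beta')_+\,du=\max\beta\le m. \tag{S7}$$
Because $\sup_y\int|x-y|^{-1}P(dx)<\infty$, Fubini's theorem gives
$$A(Q)=\iint\frac{\gamma_x(|x-y|)}{|x-y|}\,Q(dy)\,P(dx).$$

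The function $u_x$ has countably many jumps, and $Q_a$ gives no mass to spheres. Thus $\gamma_x(|x-y|)=\beta'(u_x(|x-y|))$ for $Q_a$-almost every $y$. By (S6), the contribution of $Q_a$ to $A(Q)$ is nonpositive.

Split the contribution of $Q_s$ at $|x-y|=\rho$. Use the first bound in (S7) for $|x-y|\le\rho$ and the second for $|x-y|>\rho$. Since $\int_{B(y,\rho)}|x-y|^{-1}dx\le2v_d\rho^{d-1}$, this gives
$$A(Q)\le2p_+v_d\,m^2s(Q)\rho^{d-1}+m/\rho.$$
Take $\rho=\{ms(Q)\}^{-1/d}$, or let $\rho\to\infty$ if $s(Q)=0$. Then
$$A(Q)\le(1+2p_+v_d)\,m^{1+1/d}s(Q)^{1/d}. \tag{S8}$$

If $s(Q)=0$, each $u_x$ increases continuously from $0$ to $1$, so $A(Q)>0$. This contradicts (S8) and proves part (i).

**Step 4: the singular mass.** Draw $Q\sim\Pi$ and $X\sim P$ independently, and then draw the fake samples from $Q$. Optimality and (S1) give
$$\mathbb E\log\frac{\nu_k(X)}\ell\le L(P)-\log\ell\le\int_1^\infty e^ke^{-c_0t^d/2}\frac{dt}t.$$
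By (S3), the negative part of $\log(\nu_k(X)/\ell)$ has mean at most $p_+v_d/d$. Its positive part therefore has mean bounded independently of $m$. By Markov's inequality, there is a constant $T$ such that $\Pr\{\nu_k(X)\le T\ell\}\ge3/4$.

Given $(Q,X)$, this event has probability at most $\min\{1,mu_X(T\ell)\}$. Hence
$$\Pr\{mu_X(T\ell)\ge1/4\}\ge1/2.$$
Since $\Pi$ has mean $P$, we also have $\mathbb E\,mu_X(2T\ell)\le p_+v_d(2T)^d$. Put $\Lambda=4p_+v_d(2T)^d$. Another application of Markov's inequality shows that, with probability at least $1/4$,
$$1/4\le mu_X(r)\le\Lambda\qquad\text{for all }r\in[T\ell,2T\ell].$$

As $m\to\infty$, we have $\beta(v/m)/m\to e^{-v}v^{k-1}/(k-1)!$ uniformly for $v\in[1/4,\Lambda]$. Thus $\int A\,d\Pi\ge c_1m/\ell=c_1m^{1+1/d}$ for large $m$, with $c_1>0$. By (S8), $\int s^{1/d}\,d\Pi\ge c_2>0$. Jensen's inequality gives $\int s\,d\Pi\ge c_2^d$, which is the first bound in (ii).

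**Step 5: a Lipschitz bound.** For any $Q\in\mathcal P(\mathcal X)$, put $Q_t=(1-t)P+tQ$. Then
$$L(Q)-L(P)=\int_0^1\int V_{Q_t}\,d(Q-P)\,dt.$$
By (S1), for $x\in\mathcal X$ and $r\le\sqrt d$,
$$\frac{\beta(Q_t(B(x,r)))}r\le\frac{me^k}r\exp\{-(1-t)c_0mr^d/4\}.$$
The right side decreases in $r$. By (S2), the Lipschitz constant of $V_{Q_t}$ on $\mathcal X$ is therefore at most
$$Cm\int_0^\infty e^{-(1-t)c_0mr^d/4}r^{d-2}\,dr=C'm^{1/d}(1-t)^{-1+1/d}.$$
This is integrable in $t$, so
$$|L(Q)-L(P)|\le C''m^{1/d}\,\mathsf W(Q,P). \tag{S9}$$

**Step 6: a splitting whose gain does not vanish.** Fix $\tau>0$ and $0<\varepsilon\le p_-/2$. Choose $\xi_m\in2\pi\mathbb N$ with $\xi_m\ell\to\tau$. Let $Q^\alpha$ have density $p(y)+\varepsilon\cos(\xi_my_1+\alpha)$ on $\mathcal X$, with $\alpha$ uniform on $[0,2\pi]$. This defines a splitting of $P$, and $P/2\le Q^\alpha\le3P/2$.

Write $a_x=v_dp(x)$ and $\Psi_\infty(v)=\Pr\{\mathrm{Poi}(v)\ge k\}$. The Fourier transform of a ball is given by a Bessel function:
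$$j_\tau(t)=\int_{|w|\le t}\cos(\tau w_1)\,dw=(2\pi t/\tau)^{d/2}J_{d/2}(\tau t).$$
For interior $x$ and fixed $t$, as $m\to\infty$,
$$mQ^\alpha(B(x,t\ell))=a_xt^d+\varepsilon j_\tau(t)\cos(\xi_mx_1+\alpha)+o(1).$$

Substitute $r=t\ell$ in (1). By (S1) and $\Psi(u)\le mu$, the difference of the integrands for $Q^\alpha$ and $P$ is dominated by $C\min(t^d,e^{-ct^d})/t$. Hence $L(P)-\mathbb E_\alpha L(Q^\alpha)$ converges to
$$\Gamma(\tau,\varepsilon)=\int P(dx)\int_0^\infty\mathbb E_\alpha\big[\Psi_\infty(a_xt^d+\varepsilon j_\tau(t)\cos\alpha)-\Psi_\infty(a_xt^d)\big]\frac{dt}t.$$
We have $|j_\tau(t)|\le v_dt^d$ and $|\Psi_\infty''(v)|\le Ce^{-v/2}$. Taylor's formula and dominated convergence give
$$\lim_{\varepsilon\to0}\frac{4\Gamma(\tau,\varepsilon)}{\varepsilon^2}=\int P(dx)\int_0^\infty\Psi_\infty''(a_xt^d)\,j_\tau(t)^2\frac{dt}t. \tag{S10}$$

The function $zJ_{d/2}(z)^2$ is bounded on $(0,\infty)$. It equals $\frac2\pi\cos^2\{z-(d+1)\pi/4\}+o(1)$ as $z\to\infty$. By the Riemann–Lebesgue lemma, $\tau^{d+1}$ times the right side of (S10) converges, as $\tau\to\infty$, to
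$$\frac{(2\pi)^d}\pi\int P(dx)\int_0^\infty\Psi_\infty''(a_xt^d)\,t^{d-2}\,dt.$$
Substituting $v=a_xt^d$ and integrating by parts, we find that the inner integral equals
$$\frac{a_x^{-1+1/d}}{d}\int_0^\infty\Psi_\infty''(v)v^{-1/d}\,dv=\frac{a_x^{-1+1/d}}{d^2}\int_0^\infty\Psi_\infty'(v)v^{-1-1/d}\,dv>0.$$
The boundary terms vanish because $\Psi_\infty'(v)=e^{-v}v^{k-1}/(k-1)!$ and $k\ge2$.

We can thus fix a large $\tau$, and then a small $\varepsilon$, with $\Gamma(\tau,\varepsilon)>0$. For large $m$, (S9) gives
$$\tfrac12\Gamma(\tau,\varepsilon)\le L(P)-L^*\le C''m^{1/d}\int\mathsf W(Q,P)\,\Pi(dQ).$$
This is the second bound in (ii). ∎

For Corollary 3.3, take a subsequence attaining the relevant limit inferior, and a further subsequence along which $\Pi_N$ converges. The limit is an optimal splitting by Theorem 2.2. The function $\mathsf W(\cdot,P)$ is bounded and continuous, and it is positive wherever $s>0$. The function $\mathrm{TV}(\cdot,P)$ is lower semicontinuous and is at least $s$. Theorem 3.2 gives all three claims. ∎

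### S1.6 Proof of Theorem 4.1

Here $L$ is defined with data distribution $P_\varepsilon$, and constants do not depend on $\varepsilon$.

Suppose that $X\sim P_{\varepsilon,i}$ and that $\varepsilon$ is small. If fewer than $k$ fake samples lie in $C_i$, then $\nu_k(X)$ is bounded below by a positive constant. For any fixed fake samples, $\mathbb E\log\nu_k(X)\ge\log\varepsilon-C$, because the density of $X$ is $O(\varepsilon^{-d})$. The uniform component contributes at least $-C$. Hence, for every $Q\in\mathcal P(\mathcal X)$,
$$L(Q)\ge\frac{\log\varepsilon}M\,S(w(Q))-C.$$

Now take $w^*\in\mathcal M$ and permute its entries uniformly at random. The random distribution $Q=(1-\varepsilon)\sum_iw_i^*P_{\varepsilon,i}+\varepsilon U$ has mean $P_\varepsilon$. We always have $\nu_k(X)\le\sqrt d$. We have $\nu_k(X)\le2\varepsilon$ whenever $X$ and at least $k$ fake samples come from the same component $P_{\varepsilon,i}$. Since $\Psi$ is Lipschitz and $\varepsilon\log\varepsilon$ is bounded,
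$$L(Q)\le\frac{\log\varepsilon}M\max S+C.$$
Every optimal splitting therefore satisfies $\mathbb E\{\max S-S(w(Q))\}\le C/\log(1/\varepsilon)$. Compactness of the simplex gives the convergence to $\mathcal M$.

It remains to describe $\mathcal M$. The function $\Psi$ is strictly convex on $[0,u_0]$ and strictly concave on $[u_0,1]$, where $u_0=(k-1)/(m-1)$. The function $u\Psi'(u)-\Psi(u)$ has derivative $u\Psi''(u)$, and it equals $0$ at $u=0$ and $-1$ at $u=1$. It thus has exactly one positive zero $u_*$, and $u_*>u_0$. Consequently $\Psi(u)/u$ increases strictly up to $u_*$ and decreases strictly afterwards.

(i) If $1/M>u_*$, the tangent to $\Psi$ at $1/M$ lies above $\Psi$ and touches it only at $1/M$. If $1/M=u_*$, it touches only at $0$ and $1/M$. In both cases, summing the tangent inequality and using $\sum_iw_i=1$ shows that the uniform vector is the only maximizer.

(ii) By strict convexity, a maximizer has at most one entry in $(0,u_0)$. By strict concavity, its entries in $[u_0,1]$ are equal. Let there be $j\ge1$ of these, with total mass $t$. Then $j\le J\le j+1$ and $t\le1<t+u_0$.

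If $t\le(j-1)u_*$, sharing the mass $t$ equally among $j-1$ entries would increase $S$. Thus $(j-1)u_*<t\le1$, and $J<1/u_*+2$.

If $J=M$, then $J>1/u_*$. Otherwise some entry is zero. If also $t\ge(j+1)u_*$, sharing the mass $t$ equally among $j+1$ entries would increase $S$. Thus $1<t+u_0<(j+2)u_*$, and $J>1/u_*-2$.

Finally, $u\Psi'(u)=k\Pr\{\mathrm{Bin}(m,u)=k\}$. At $u=x/m$, the function $u\Psi'-\Psi$ converges to
$$k\Pr\{\mathrm{Poi}(x)=k\}-\Pr\{\mathrm{Poi}(x)\ge k\}.$$
By the same derivative argument, this limit changes sign exactly once, at $x_k$. Hence $mu_*\to x_k$. ∎
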